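# NEARLY TIGHT BOUNDS ON THE BRANCHING OF IDEAL REFINEMENT OPERATORS FOR SIZE-BOUNDED CLAUSES

Claude

*Autonomous unpublished manuscript*

▷ Van der Laag and Nienhuys-Cheng proved that unrestricted clauses ordered by θ-subsumption have no *ideal* refinement operator, and that ideal operators exist once the size of clauses is bounded. We prove a quantitative form of their nonexistence theorem. Fix a finite language and a bound on the size of literals that allows a literal with two variables. Let $N(m)=2^{\Theta(m\log m)}$ be the number of nonequivalent clauses with at most $m$ such literals. For each direction of refinement we give one clause, independent of $m$, for which every complete and proper operator on this space returns at least $N(m)/2^{O(m)}$ one-step refinements. No clause needs more than $N(m)$. Both lower bounds also hold for logical implication, and the downward bound holds even if refinements of any size are allowed. For θ-subsumption we also determine how the number of upward covers of each fixed reduced clause grows in this space. It is bounded, $2^{\Theta(m)}$, or $m^{(w-1+o(1))m}$, according to a number $w$ that can be read off from the clause. ◁

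## 1. INTRODUCTION

### 1.1. Ideal Refinement Operators and Their Branching

Since the work of Shapiro [15], systems for Inductive Logic Programming have searched for clauses by repeated specialization or generalization. A *refinement operator* lists the steps available from each clause. It is *ideal* if these lists are finite and computable, every step is proper, and every proper specialization (or generalization) can be reached up to equivalence.

Van der Laag and Nienhuys-Cheng [8, Theorems 3.1 and 3.2] showed that θ-subsumption has no ideal operator in either direction when literals can contain a symbol of arity at least two. They then bounded the size and the number of the literals in a clause, and constructed an ideal downward operator $\rho_r$ for the resulting finite space. They noted that $\rho_r$ is expensive.

Their results do not say whether a better ideal operator could have few one-step refinements. Each nonexistence proof uses a single infinite chain, and any finite part of a chain can be reached through one of its members. We show that, on a logarithmic scale, the worst-case branching of every ideal operator matches the size of the whole search space.

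### 1.2. Lower Bounds in Both Directions

Fix a finite language and a bound $k$ on the size of literals. Let $r$ be the largest number of distinct variables in a literal within this bound. Let $S_m$ consist of the clauses with at most $m$ such literals, and let $N(m)$ be the number of its classes under subsume-equivalence.

**Main Theorem.** *Suppose that $r\ge2$. There are clauses $C_\downarrow$, $C_\uparrow$ and a constant $\beta$ such that the following hold for all sufficiently large $m$, under θ-subsumption, logical implication, or any quasi-ordering between them.*

1. *Every complete and proper downward refinement operator for a set of clauses $S\supseteq S_m$ returns at least $N(m)/\beta^m$ one-step refinements of $C_\downarrow$.*
2. *Every complete and proper upward refinement operator for $S_m$ returns at least $N(m)/\beta^m$ one-step refinements of $C_\uparrow$.*

*Moreover, $N(m)$ is within a factor $2^{O(m)}$ of $\big(m^{r-1}/(\log m)^r\big)^m$, so both bounds have the form $N(m)^{1-O(1/\log m)}$.*

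The operator that returns one representative of every proper refinement has at most $N(m)$ refinements per clause. Hence the exponent 1 is optimal. Since the two clauses do not depend on $m$, both nonexistence theorems of [8] follow by letting $m$ grow. The two parts are proved as Theorems 4.1 and 5.2.

### 1.3. Upward Covers of an Arbitrary Clause

For upward refinement under θ-subsumption we can treat every fixed reduced clause $C$ within the bound $k$. Its cycles and repeated variables determine a weight $w\in\{0,1,\frac32,2,\ldots\}$. Theorem 5.1 states that the number of upward covers of $C$ in $S_m$ is bounded if $w=0$, is $2^{\Theta(m)}$ if $w=1$, and is $m^{(w-1+o(1))m}$ otherwise. In particular, unbounded polynomial growth never occurs.

### 1.4. Related Work

For function-free clauses, θ-subsumption is the homomorphism order of relational structures, where the *finiteness* of complete cover sets is well understood. Nešetřil and Tardif [11] characterized the covering pairs. A conjunctive query has a finite *frontier* of proper generalizations exactly when its core is acyclic in a suitable sense; see ten Cate and Dalmau [2, Theorem 3.7], who also construct such frontiers in polynomial time. Theorem 5.1 allows function symbols and gives growth rates for all the cyclic cases.

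The corresponding downward question concerns finite dualities, characterized by Larose, Loten, and Tardif [9]. The closest lower bound we know is due to ten Cate, Dalmau, Funk, and Lutz [3]: a finite basis of most general fitting queries may need doubly exponentially many members. There the examples and the schema grow. Here the clause and the language are fixed, and only the targets grow.

Other work avoids the nonexistence theorem by weakening completeness, as Badea and Stanciu [1] do, or by assuming object identity, as Esposito et al. [4] do. Our bounds do not cover those settings.

Several of our tools have precedents. Poljak and Rödl [13] used digraphs whose product is easier to colour than either factor. Joining two selection gadgets by many indispensable edges recalls Toft's dense critical graphs [16]. Coding relations by oriented paths goes back to Feder and Vardi [5], and the set-valued variables of $C_\downarrow$ adapt the right adjoints of Foniok and Tardif [6]. Separating objects by binary digits is the usual separating system [14]. For graphs, estimates like Lemma 3.4 go back to Lupanov [10]. We prove the versions that we need.

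## 2. NOTATION AND DEFINITIONS

### 2.1. Clauses and Orderings

The language has finitely many predicate, function, and constant symbols. A clause is a finite set of literals. It is *negative* if all its literals are negative.

- $C\succeq D$ means that $C\theta\subseteq D$ for some substitution $\theta$. Its strict part is $\succ$ and its equivalence is $\sim$.
- $C$ is *reduced* if no proper subset of $C$ is equivalent to $C$.
- A *generality ordering* is a quasi-ordering $\ge$ on clauses such that $C\succeq D$ implies $C\ge D$, and $C\ge D$ implies $C\models D$. Its strict part is $>$.
- $\{V/U\}$ is the substitution that replaces $V$ by $U$.

### 2.2. Size-Bounded Search Spaces

We use the measures of [8].

- $rsize(L)$ is the number of symbol occurrences in the atom of $L$ minus the number of its distinct variables.
- $maxsize(C)$ is the largest $rsize$ of a literal of $C$.
- $S_m=\{C\mid maxsize(C)\le k,\ |C|\le m\}$, and $N(m)$ is the number of $\sim$-classes in $S_m$.
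- $r$ is the largest number of distinct variables in a literal of $rsize\le k$.
- $\Phi(m)=\big(m^{r-1}/(\log m)^r\big)^m$, with natural logarithms.

Throughout, the language and $k$ are fixed, $r\ge2$, and $m$ is sufficiently large. Any $k\ge2$ gives $r\ge2$, provided that some literal contains a symbol of arity at least two. Implied constants may depend on the language, on $k$, and on the fixed clause under discussion.

Up to renaming there are finitely many literals of $rsize\le k$. We also use that $C\succeq D$ implies $maxsize(C)\le maxsize(D)$ [8, Proposition 4.2].

The set $S_m$ is the space $\mathscr C^{newsize}$ of [8]. Our bounds are unaffected when clauses are replaced by equivalent ones, so they also apply to its reduced part $\mathscr R^{newsize}$.

### 2.3. Refinement Operators and Cover Sets

Given a set of clauses $S$ and a generality ordering $\ge$:

- A *downward refinement operator* $\rho$ assigns to each $C\in S$ a subset of $\{D\in S\mid C\ge D\}$.
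- It is *proper* if $C>D$ for all $D\in\rho(C)$. It is *complete* if, whenever $C>D$ in $S$, finitely many steps lead from $C$ to a clause $\ge$-equivalent to $D$. It is *ideal* if, in addition to both, each $\rho(C)$ is finite and computable.
- A set $\Gamma$ of proper specializations of $C$ is *$m$-complete* if for every $D\in S_m$ with $C>D$ there is an $F\in\Gamma$ with $F\ge D$. The members of $\Gamma$ need not lie in $S_m$.
- Upward operators $\delta$ and $m$-complete sets of proper generalizations are defined dually.
- $E\in S$ is an *upward cover* of $C$ in $S$ if $E>C$ and no $F\in S$ satisfies $E>F>C$. An *upward cover set* contains one cover from each equivalence class of covers. It is *complete* if every proper generalization of $C$ in $S$ is $\ge$ one of its members.
- $u_C(m)$ is the size of an upward cover set of $C$ in $\langle S_m,\succeq\rangle$.

### 2.4. R-Clauses

Fix a negative literal $R(X_1,\ldots,X_r)$ of $rsize\le k$ with $r$ distinct variables. It may contain function symbols. Each variable occurs in it once, since otherwise replacing one occurrence by a new variable would contradict the choice of $r$.

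- An *$R$-clause* is a set of literals $R(Y_1,\ldots,Y_r)$ in which the $Y_i$ are variables.
- Such a literal gives an *arrow* $Y_1\to Y_2$. *Walks* follow arrows forwards, and the length of a walk is its number of arrows.
- To *add an arrow* $Y_1\to Y_2$ is to add $R(Y_1,\ldots,Y_r)$, where $Y_3,\ldots,Y_r$ are new variables, called *fillers*.
- The *product* $G\times G'$ of two $R$-clauses has pairs as variables. It consists of the literals $R((Y_1,Y_1'),\ldots,(Y_r,Y_r'))$ with $R(Y_1,\ldots,Y_r)\in G$ and $R(Y'_1,\ldots,Y'_r)\in G'$.

A substitution that maps one $R$-clause into another sends variables to variables and arrows to arrows. A product subsumes each of its factors.

## 3. BRANCHING AND THE SIZE OF THE SEARCH SPACE

### 3.1. Conditions for Large Branching

**Lemma 3.1.** *Let $C\in S_m\subseteq S$. The one-step refinements of $C$ under a complete and proper operator for $\langle S,\ge\rangle$ form an $m$-complete set. Under θ-subsumption, $u_C(m)$ is the least size of an $m$-complete set of proper generalizations of $C$ contained in $S_m$.*

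PROOF. If $C>D$, the first step of a refinement chain from $C$ to an equivalent of $D$ is a clause $F$ with $C>F\ge D$. The upward case is dual.

An upward cover set in $S_m$ is $m$-complete, because $S_m$ has finitely many classes. Conversely, an $m$-complete subset of $S_m$ contains, for each cover $E$, a clause $F$ with $E\succeq F\succ C$. This forces $F\sim E$. □

The next lemma is a special case of results of Gottlob [7]. It lets us treat all generality orderings together.

**Lemma 3.2.** *If $D$ is negative and $F\models D$, then $F$ is negative and $F\succeq D$.*

PROOF. An interpretation that makes all atoms true falsifies $D$, and hence $F$. So $F$ is negative. Now replace the variables of $D$ by distinct new constants, obtaining $D'$. The Herbrand interpretation whose true atoms are those of $D'$ falsifies $D$, and hence $F$. Thus a ground instance of $F$ is contained in $D'$. Restoring the variables gives $F\succeq D$. □

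We also need Plotkin's least generalization [12] in the following form.

**Lemma 3.3.** *If a clause $F$ subsumes the $R$-clauses $G$ and $G'$, then $F\succeq G\times G'$.*

PROOF. For terms with the same leading function symbol or constant, put
$$f(u_1,\ldots,u_j)\otimes f(u'_1,\ldots,u'_j)=f(u_1\otimes u_1',\ldots,u_j\otimes u'_j).$$
For all other pairs of terms, let $u\otimes u'$ be the variable $(u,u')$. Extend $\otimes$ argumentwise to literals with the same predicate and sign.

Given $F\theta\subseteq G$ and $F\theta'\subseteq G'$, define $X\sigma=X\theta\otimes X\theta'$. Induction on terms gives $L\sigma=L\theta\otimes L\theta'\in G\times G'$ for every $L\in F$. □

### 3.2. Counting the Clauses

**Lemma 3.4.** $N(m)\le 2^{O(m)}\Phi(m)$.

PROOF. We count clauses up to renaming. Let $c_0$ be the number of literals of $rsize\le k$ up to renaming. Over $n\ge1$ given variables there are at most $c_0n^r$ such literals. Thus at most $2^{c_0m}$ clauses have at most $m^{1/r}$ variables.

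Consider clauses with exactly $n$ variables, where $m^{1/r}<n\le rm$. Join two variables if they occur in a common literal. Choose a rooted spanning tree in each component of this graph, and number the variables in depth-first order. At most $4^n$ numbered forests arise in this way. Fix one of them.

Call a literal *tied* if it has at most one distinct variable, or contains a variable together with its parent. There are at most $2c_0r^2n^{r-1}$ possible tied literals. In a clause with the fixed forest every variable occurs in a tied literal, so the clause has at least $n/r$ tied literals.

Put $\alpha=m/n^r<1$. Give each tied literal the value $n\alpha$, each other literal the value $\alpha$, and each set of literals the product of their values. The values of all sets sum to at most
$$\exp\big(c_0n^r\alpha+2c_0r^2n^{r}\alpha\big)=2^{O(m)}.$$
Each clause being counted has value at least $\alpha^mn^{n/r}$. Summing over the forests, the number of clauses with $n$ variables is at most
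$$2^{O(m)}(n^r/m)^m\,n^{-n/r}.$$
Write $n=\lambda m/\log m$. Since $\log n>(\log m)/r$, this is at most
$$2^{O(m)}\,\Phi(m)\,\big(\lambda^re^{-\lambda/r^2}\big)^m.$$
The function $\lambda^re^{-\lambda/r^2}$ is bounded for $\lambda>0$. Summing over $n\le rm$ finishes the proof. □

## 4. BRANCHING OF DOWNWARD REFINEMENT OPERATORS

We construct many proper specializations of one clause $C_\downarrow$ such that every common generalization of two of them subsumes $C_\downarrow$. No proper refinement of $C_\downarrow$ can then lead to two of them.

### 4.1. Selecting a Block

Let $b,t\ge2$ and $\ell=bt$. Indices $0,\ldots,\ell-1$ are added modulo $\ell$. For $0\le a<b$, *block* $a$ consists of the indices $i$ with $\lfloor i/t\rfloor=a$.

Put $\kappa(\ell-1)=6$. Put $\kappa(i)=4$ if $i$ is the last index of any other block, and $\kappa(i)=2$ for the remaining indices. Define
$$P_2=\{(1,1),(2,2),(3,3)\},\qquad P_4=\{(1,1),(1,2),(2,3),(3,3)\},\qquad P_6=\{2,3\}\times\{1,2\}.$$
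A colouring $\gamma$ of the indices by $1,2,3$ is *admissible* if $(\gamma(i),\gamma(i+1))\in P_{\kappa(i)}$ for all $i$. Let $\gamma_a$ give colour 1 to the blocks before $a$, colour 2 to block $a$, and colour 3 to the later blocks.

**Lemma 4.1.** *Every $\gamma_a$ is admissible. Every admissible colouring gives colour 2 to all indices of some block.*

PROOF. The first assertion follows by inspection. An admissible colouring is constant on blocks, by $P_2$. If no block has colour 2, then $P_6$ makes the first block 1 and the last block 3. Some block of colour 1 is then followed by one of colour 3, which $P_4$ excludes. □

### 4.2. The Target Clauses

Take *main variables* $X^s_i$ for $1\le s\le r$ and $0\le i<\ell$. For each $s$ and $i$, take a new variable $Z^s_i$ and add two paths with new inner variables:

- a path of 8 arrows from $X^s_i$ to $Z^s_i$;
- a path of $\kappa(i)$ arrows from $X^s_{i+1}$ to $Z^s_i$.

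The resulting $R$-clause is the *frame*. It has at most $14rbt$ literals.

A *selection* $\pi$ assigns to every tuple $\mathbf a=(a_1,\ldots,a_r)$ of blocks a tuple $\pi(\mathbf a)=(i_1,\ldots,i_r)$ with $i_s$ in block $a_s$. There are $t^{rb^r}$ selections. The clause $G_\pi$ consists of the frame and the $b^r$ *selection literals*
$$R(X^1_{i_1},\ldots,X^r_{i_r}),\qquad (i_1,\ldots,i_r)=\pi(\mathbf a).$$
These are the only literals of $G_\pi$ in which all variables are main.

**Lemma 4.2.** *In $G_\pi$, only main variables start a walk of length 8. If walks of lengths 8 and $d\in\{2,4,6\}$ start at main variables $U$ and $V$, respectively, and have the same end, then $U=X^s_i$, $V=X^s_{i+1}$, and $d=\kappa(i)$ for some $s,i$.*

PROOF. No arrow leaves a filler or a variable $Z^s_i$. A walk from an inner variable stays on its path and has length at most 7. This proves the first assertion.

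The only arrows into main variables lead from some $X^1_i$ to some $X^2_j$. A walk from a main variable therefore consists of at most one such arrow, followed by an initial part of a frame path.

Consequently, such a walk has length at most 1 if it ends at a main variable. It has length $e$ or $e+1$ if it ends at an inner variable at distance $e$ along its path. The common end of our two walks must thus be some $Z^s_i$. The walks from main variables to $Z^s_i$ have lengths $8$, $9$, $\kappa(i)$, or $\kappa(i)+1$. Those of even length are exactly the two frame paths. □

### 4.3. The Refined Clause

The variables of $C_\downarrow$ are the triples $(\chi,\eta,A)$ with
$$\chi\in\{1,\ldots,2r\},\qquad \eta\in\{0,\ldots,8\},\qquad A\subseteq\{0,\ldots,8\}\times\{1,2,3\}$$
that satisfy two conditions:

- **(C1)** If $\eta=8$, then $(0,c)\in A$ for some $c$.
- **(C2)** If $(8,c),(d,c')\in A$ and $d\in\{2,4,6\}$, then $(c,c')\in P_d$.

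The clause contains $R(T_1,\ldots,T_r)$, where $T_s=(\chi_s,\eta_s,A_s)$, exactly when:

- **(C3)** $\chi_1,\ldots,\chi_r$ are distinct.
- **(C4)** $\eta_1\ge\min(8,\eta_2+1)$.
- **(C5)** If $(d,c)\in A_1$ and $d<8$, then $(d+1,c)\in A_2$.
- **(C6)** $(0,2)\notin A_s$ for at least one $s$.

Informally, $\eta$ detects main variables, and $(d,c)\in A$ records a main variable of colour $c$ lying $d$ arrows back. Condition (C3) makes the variables of each literal distinct, so $maxsize(C_\downarrow)\le k$. The clause $C_\downarrow$ depends only on $R$.

**Lemma 4.3.** *No $G_\pi$ subsumes $C_\downarrow$.*

PROOF. Suppose that $G_\pi\theta\subseteq C_\downarrow$, and write $\eta(Y)$ and $A(Y)$ for the last two components of $Y\theta$. Each $X^s_i$ starts a path of length 8, so $\eta(X^s_i)=8$ by (C4). By (C1) we can choose a colour $\gamma^s(i)$ with $(0,\gamma^s(i))\in A(X^s_i)$.

By (C5), $A(Z^s_i)$ contains $(8,\gamma^s(i))$ and $(\kappa(i),\gamma^s(i+1))$. Hence $\gamma^s$ is admissible, by (C2). Lemma 4.1 gives a block $a_s$ on which $\gamma^s$ equals 2. The image of the selection literal for $(a_1,\ldots,a_r)$ now violates (C6). □

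**Lemma 4.4.** *If $\pi\ne\pi'$, then $G_\pi\times G_{\pi'}\succeq C_\downarrow$.*

PROOF. Choose $\mathbf a=(a_1,\ldots,a_r)$ with $\pi(\mathbf a)\ne\pi'(\mathbf a)$. A *main pair* is a variable $(X^s_i,X^{s'}_{i'})$ of the product. Give it the colour $\gamma_{a_s}(i)$ if $i=i'$, and the colour 1 otherwise.

For every variable $W=(Y,Y')$ of the product, define a triple as follows.

- $\chi(W)=s$ if $Y=X^s_i$. If $Y$ is a nonmain variable on a frame path, $\chi(W)$ is $r+1$ or $r+2$ according as its distance along that path is odd or even. This is consistent at $Z^s_i$, where both distances are even. If $Y$ is a filler in position $j\ge3$, then $\chi(W)=r+j$.
- $\eta(W)$ is the largest $d\le8$ such that a walk of length $d$ starts at $W$.
- $A(W)$ consists of the $(d,c)$ with $0\le d\le8$ such that a walk of length $d$ leads from a main pair of colour $c$ to $W$.

We check that sending each $W$ to its triple maps the product into $C_\downarrow$. Conditions (C3), (C4), and (C5) follow directly from these definitions.

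For (C1), project a walk of length 8 to both factors. By Lemma 4.2 its start is a main pair, which has a colour.

For (C2), suppose that $(8,c),(d,c')\in A(W)$ with $d\in\{2,4,6\}$. By Lemma 4.2 in both factors, the two walks start at
$$(X^s_i,X^{s'}_{i'})\quad\text{and}\quad(X^s_{i+1},X^{s'}_{i'+1}),\qquad\text{where }\kappa(i)=\kappa(i')=d.$$
If $i=i'$, then $(c,c')\in P_d$ because $\gamma_{a_s}$ is admissible. If $i\ne i'$, then $c=c'=1$. In that case $d\ne6$, since $\kappa$ takes the value 6 only once. So again $(c,c')\in P_d$.

For (C6), suppose that all variables of some literal of the product are main pairs of colour 2. Both projections of the literal are then selection literals, so its $s$th variable is $(X^s_{i_s},X^s_{i'_s})$. Colour 2 means that $i_s=i'_s$ and that this index lies in block $a_s$. Thus $\pi(\mathbf a)=(i_1,\ldots,i_r)=\pi'(\mathbf a)$, a contradiction. □

Let $D_\pi=C_\downarrow\cup G_\pi$, where the two parts have no variable in common.

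**Lemma 4.5.** *For every generality ordering, $C_\downarrow>D_\pi$. If $\pi\ne\pi'$ and a clause $F$ satisfies $F\ge D_\pi$ and $F\ge D_{\pi'}$, then $F\ge C_\downarrow$.*

PROOF. The clauses $C_\downarrow$, $D_\pi$, and $D_{\pi'}$ are negative. By Lemma 3.2 it suffices to consider $\succeq$. The first assertion follows from $C_\downarrow\subseteq D_\pi$ and Lemma 4.3.

For the second, Lemma 3.3 gives $F\succeq D_\pi\times D_{\pi'}$. This product is the variable-disjoint union of
$$C_\downarrow\times C_\downarrow,\qquad C_\downarrow\times G_{\pi'},\qquad G_\pi\times C_\downarrow,\qquad G_\pi\times G_{\pi'}.$$
The first three parts subsume $C_\downarrow$ by projection, and the last does so by Lemma 4.4. □

### 4.4. The Lower Bound

**Theorem 4.1.** *Let $r\ge2$ and let $m$ be sufficiently large. Under every generality ordering, every $m$-complete set of proper specializations of $C_\downarrow$ has at least $2^{-O(m)}N(m)$ members, whatever their sizes. In particular, this bound holds for $\rho(C_\downarrow)$ whenever $\rho$ is complete and proper for a set $S\supseteq S_m$. Moreover, $N(m)\ge2^{-O(m)}\Phi(m)$.*

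PROOF. Take
$$t=\left\lfloor \frac{m^{1-1/r}}{\log m}\right\rfloor,\qquad b=\left\lfloor\Big(m-\frac{15rm}{\log m}\Big)^{1/r}\right\rfloor .$$
Then $bt\le m/\log m$. For large $m$ we have $|D_\pi|\le|C_\downarrow|+14rbt+b^r\le m$, so every $D_\pi$ lies in $S_m$.

We also have $b^r=m-O(m/\log m)$ and
$$2^{-r}m^{r-1}/(\log m)^r\le t^r\le m^r.$$
The number of selections is therefore
$$(t^r)^{b^r}\ge(t^r)^m\,m^{-O(m/\log m)}\ge2^{-O(m)}\Phi(m).$$

By Lemma 4.5, each $D_\pi$ is a proper specialization of $C_\downarrow$, and each proper specialization of $C_\downarrow$ generalizes $D_\pi$ for at most one $\pi$. So an $m$-complete set has at least as many members as there are selections. The same lemma shows that the $D_\pi$ are pairwise nonequivalent, which gives the bound on $N(m)$. Lemmas 3.4 and 3.1 finish the proof. □

*Remark.* An ideal downward operator for all clauses would give one finite set $\rho(C_\downarrow)$ that is $m$-complete for every large $m$. Thus Theorem 4.1 implies [8, Theorem 3.2].

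## 5. BRANCHING OF UPWARD REFINEMENT OPERATORS

In this section $C$ is a fixed reduced clause with $maxsize(C)\le k$. The ordering is θ-subsumption unless stated otherwise.

### 5.1. Weights and Lifts

The *incidence graph* $I(C)$ is the simple bipartite graph that joins each literal of $C$ to the variables occurring in it.

- A variable $X$ has weight $w(X)=1$ if it lies on a cycle of $I(C)$.
- It has weight $\frac12$ if it lies on no cycle but occurs at least twice in some literal.
- All other variables, and all terms that are not variables, have weight 0.
- The weight $w(L)$ of a literal is the sum of the weights of its variable *occurrences*.
- $w(C)$ is the largest weight of a literal of $C$, or 0 if $C$ is empty.

If $I(C)$ has a cycle, then $w(C)\ge2$. If some variable has weight $\frac12$, then $w(C)\ge1$. In particular, $w(C)\ne\frac12$.

A *labelled clause* is a clause $E$ with a chosen substitution $\theta$ such that $E\theta\subseteq C$. The *label* of a variable or literal of $E$ is its image under $\theta$.

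A *lift* of $K\subseteq C$ into $E$ is a substitution $\sigma$ with $K\sigma\subseteq E$ and $X\sigma\theta=X$ for all variables $X$ of $K$. A lift sends distinct variables to distinct variables, and sends each literal $L$ to a literal with label $L$.

**Lemma 5.1.** *A labelled clause $E$ satisfies $C\succeq E$ if and only if $C$ has a lift into $E$.*

PROOF. A lift witnesses $C\succeq E$. Conversely, let $C\tau\subseteq E$. Then $C\tau\theta=C$, because $C$ is reduced. By [8, Lemma 4.1], a substitution that maps a clause onto itself has a positive power that fixes all its literals. If $(\tau\theta)^j$ is such a power, then $(\tau\theta)^{j-1}\tau$ is a lift. □

### 5.2. An Upper Bound on Cover Sets

For a variable $X$ of $C$, the *branches at $X$* are the sets of literals in the components of $I(C)-X$. Different branches share no variable other than $X$. If $X$ lies on no cycle, each branch has at most one literal containing $X$.

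The *type* of a variable $U$ in a labelled clause records its label. If the label is a variable $X$, the type also records which branches at $X$ contain $X$ and have a lift sending $X$ to $U$. The number of types is bounded in terms of $C$.

**Lemma 5.2.** *Let $E$ be an upward cover of $C$ in $S_m$ that has the fewest variables among its equivalents in $S_m$, and fix a labelling of $E$. If distinct variables $U,V$ have the same type, then either their label has weight 1, or it has weight $\frac12$ and they occur together in a literal of $E$.*

PROOF. Suppose otherwise, and put $E'=E\{V/U\}$. The same substitution labels $E'$, so $E\succeq E'\succeq C$ and $E'\in S_m$. Since $E'$ has fewer variables, it is not equivalent to $E$. As $E$ is a cover, $E'\sim C$. Hence $C$ has a lift $\sigma$ into $E'$. We derive a lift into $E$, contradicting Lemma 5.1.

Every literal of $E'$ without $U$ belongs to $E$. If $\sigma$ sends no variable to $U$, we are done. Otherwise the common label of $U$ and $V$ is a variable $X$, and $X$ is the only variable sent to $U$. By our supposition, $X$ lies on no cycle.

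Consider a branch $K$ at $X$. If $K$ does not contain $X$, then $\sigma$ already lifts it into $E$. Otherwise let $L$ be its only literal containing $X$, and choose $M\in E$ with $M\{V/U\}=L\sigma$.

The positions of $X$ in $L$ hold $U$ or $V$ in $M$. They all hold the same variable, because either $X$ occurs once in $L$, or $U$ and $V$ never occur together. The other literals of $K\sigma$ belong to $E$. Thus $K$ has a lift into $E$ that sends $X$ to $U$ or to $V$. Since the types agree, it has one that sends $X$ to $U$.

The lifts of all the branches now combine into a lift of $C$ into $E$. □

**Lemma 5.3.** *Let $w=w(C)$. If $w=0$, then the upward covers of $C$ in all the spaces $S_m$ together fall into finitely many equivalence classes. If $w\ge1$, then $u_C(m)\le2^{O(m)}m^{(w-1)m}$.*

PROOF. Choose $E$ as in Lemma 5.2. A type whose label has weight 0 contains at most one variable. If a type whose label has weight $\frac12$ contains $n$ variables, then $\binom n2\le\binom r2m$. Any type contains at most $rm$ variables. After renaming, the variables with label $u$ therefore come from a fixed pool of size $O(m^{w(u)})$.

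A literal with label $L$ arises from $L$ by replacing nonoverlapping subterm occurrences with variables from the corresponding pools. There are boundedly many choices of occurrences, and $O(m^{w(L)})$ replacements for each choice. Hence $E$ is a set of at most $m$ literals from a fixed collection of size $O(m^w)$.

For $w=0$ this collection does not depend on $m$. For $w\ge1$, use $\sum_{j\le m}\binom Qj\le(eQ/m)^m$, which holds for $Q\ge m$. □

### 5.3. Separators

For the lower bound we need many variables that cannot be identified without creating an instance of $C$.

Let $w(X)>0$ and $n\ge2$. A *separator of order $n$ for $X$* is a labelled clause $H$ whose variables with label $X$ are $U_0,\ldots,U_{n-1}$, called its *terminals*, together with a subclause $Z\subseteq C$, such that:

- **(S1)** $Z$ is either a single literal in which $X$ is repeated, or the set of literals on a cycle of $I(C)$ through $X$.
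- **(S2)** $Z$ has no lift into $H$.
- **(S3)** $C\succeq H\{U_v/U_u\}$ whenever $u\ne v$.

**Lemma 5.4.** *There is a separator of order $n$ for $X$ with*

1. *at most $\binom n2+n|C|$ literals, if $w(X)=\frac12$;*
2. *$O(n\log n)$ literals, if $w(X)=1$;*
3. *$O(n)$ literals, if $w(X)=1$ and no two literals of $C$ share two variables.*

PROOF. In each construction, a copy of a variable $Y$ has label $Y$.

(1) Let $X$ be repeated in $L_1\in C$, and put $Z=\{L_1\}$. Obtain $L_1[u,v]$ by replacing the first occurrence of $X$ by $U_u$ and the others by $U_v$. A *tournament* $T$ on $\{0,\ldots,n-1\}$ contains exactly one of $(u,v)$ and $(v,u)$ for all $u\ne v$. For any such $T$ put
$$H_T=\{L_1[u,v]\mid(u,v)\in T\}\ \cup\ \bigcup_u\,(C\setminus\{L_1\})\{X/U_u\}.$$
No literal $L_1[u,u]$ is present, which gives (S2). Identifying $U_v$ with $U_u$ produces $L_1[u,u]$, and hence all of $C\{X/U_u\}$. This gives (S3).

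(2) Let $Z$ come from a cycle $X,L_1,Y_1,\ldots,Y_h,L_2,X$. For $0\le i<\lceil\log_2n\rceil$, let $\sigma_{i,u}$ send $X$ to $U_u$ and every other variable $Y$ to a copy $Y^i$. For all $i$ and $u$, put into $H$

- the literal $L_1\sigma_{i,u}$, if the $i$th binary digit of $u$ is 0;
- the literals of $(C\setminus\{L_1\})\sigma_{i,u}$, if that digit is 1.

Distinct $u,v$ differ in some digit. After identification, the two parts for that digit form an instance of $C$. This gives (S3).

Suppose that a lift of $Z$ sends $X$ to $U_u$. The images of $Y_1,\ldots,Y_h$ have a common superscript $i$, since consecutive ones share a literal. The image of $L_1$ forces the $i$th digit of $u$ to be 0, and the image of $L_2$ forces it to be 1. This proves (S2).

(3) Let $L_1$ be adjacent to $X$ on a cycle. Let $\mathcal A$ consist of the variables other than $X$ in $L_1$. Let $\mathcal B$ consist of the variables other than $X$ in the remaining literals that contain $X$. By hypothesis these sets are disjoint.

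The cycle gives a path from $\mathcal A$ to $\mathcal B$ in $I(C)-X$. Choose a shortest one, $Y_1,M_1,Y_2,\ldots,M_{h-1},Y_h$. Its inner variables lie outside $\mathcal A\cup\mathcal B$. No $M_j$ contains $X$, since its other variables would then all lie in $\mathcal A$ or all lie in $\mathcal B$. Choose $L_2\ne L_1$ containing $X$ and $Y_h$. Then $Z=\{L_1,M_1,\ldots,M_{h-1},L_2\}$ satisfies (S1).

Write each $u<n$ with two digits $u_1,u_2$ in base $\lceil\sqrt n\rceil$. For $i\in\{1,2\}$ and digits $d\ne e$, define $\sigma_{i,d,e}$ on the variables other than $X$. It sends $Y\in\mathcal A$ to $Y^{i,d}$, sends $Y\in\mathcal B$ to $Y^{i,e}$, and sends any other $Y$ to $Y^{i,d,e}$. For all such $i,d,e$, put into $H$

- $M\sigma_{i,d,e}$, for each $M\in C$ not containing $X$;
- $L_1\sigma_{i,d,e}\{X/U_u\}$, for each $u$ with $u_i=d$;
- $M\sigma_{i,d,e}\{X/U_u\}$, for each $M\ne L_1$ containing $X$ and each $u$ with $u_i=e$.

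There are $O(n)$ literals of the first kind. A literal of the other two kinds depends only on its label, $i$, and $u$. Thus $|H|=O(n)$. For (S3), choose $i$ with $u_i\ne v_i$ and use $\sigma_{i,u_i,v_i}$.

Suppose that a lift of $Z$ sends $X$ to $U_u$. Each $M_j$ is sent to some $M_j\sigma_{i,d,e}$. One triple $(i,d,e)$ serves for all $j$, because the images of the inner variables carry the whole triple. So $Y_1$ is sent to $Y_1^{i,d}$ and $Y_h$ to $Y_h^{i,e}$. The images of $L_1$ and $L_2$ now give $d=u_i=e$, a contradiction. This proves (S2). □

### 5.4. Lower Bounds on Cover Sets

We use the following consequence of (S3) twice. If $F\succ C$ and $H\tau\subseteq F$ for a separator $H$, then $\tau$ is injective on the terminals. Indeed, $U_u\tau=U_v\tau$ would give $C\succeq H\{U_v/U_u\}\succeq F$.

**Lemma 5.5.** *If $w(C)=1$, then $u_C(m)\ge2^{m-o(m)}$.*

PROOF. The graph $I(C)$ has no cycle, so some variable has weight $\frac12$. Use the separators $H_T$ of Lemma 5.4(1), with $n$ as large as possible subject to $\binom n2+n|C|\le m$. Then $\binom n2=m-O(\sqrt m)$. By (S2) and Lemma 5.1, each of the $2^{\binom n2}$ tournaments gives a proper generalization $H_T\in S_m$ of $C$.

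Fix $F\in S_m$ with $F\succ C$. We count the $T$ for which $H_T\tau\subseteq F$ for some $\tau$. All $H_T$ have the same $n+O(1)$ variables, and $F$ has $O(m)$ subterms. So there are $2^{O(\sqrt m\log m)}$ choices of $\tau$.

Each such $\tau$ is injective on the terminals. Thus at most $m$ ordered pairs $(u,v)$ satisfy $L_1[u,v]\tau\in F$. The tournament consists of $\binom n2=m-O(\sqrt m)$ of these pairs, which leaves $2^{O(\sqrt m\log m)}$ choices.

Hence $F$ is subsumed by $H_T$ for only $2^{o(m)}$ tournaments. Every $H_T$ subsumes some upward cover of $C$, and the bound follows. □

**Lemma 5.6.** *If $w=w(C)>1$, then $u_C(m)\ge m^{(w-1)m}(\log m)^{-O(m)}$. If some literal of $C$ has $r$ variables of weight 1, and no two literals share two variables, then $u_C(m)\ge2^{-O(m)}\Phi(m)$.*

PROOF. Choose $L\in C$ of weight $w$, taking the specified literal for the second assertion. List its variable occurrences as $X_1,\ldots,X_j$, with repetitions.

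For each $s$ with $w(X_s)>0$, take a separator $(H_s,Z_s)$ for $X_s$ of order
$$n_s=\Big\lfloor\sqrt{m/\log m}\Big\rfloor\ \text{ if }w(X_s)=\tfrac12,\qquad n_s=\big\lfloor m/(\log m)^2\big\rfloor\ \text{ if }w(X_s)=1.$$
For the second assertion, use Lemma 5.4(3) with $n_s=\lfloor m/\log m\rfloor$ instead. If $w(X_s)=0$, let $H_s$ be empty, put $n_s=1$, and take one new variable with label $X_s$ as its terminal. Use disjoint variables for different $s$. Altogether there are $O(m/\log m)$ terminals, and $H=\bigcup_sH_s$ has $O(m/\log m)$ literals.

A *cross literal* is obtained from $L$ by replacing its $s$th variable occurrence with a terminal of $H_s$, for every $s$. It has label $L$. There are $Q=n_1\cdots n_j$ cross literals, and $m\le Q\le m^r$ for large $m$. For every set $\Pi$ of $m'=m-|H|$ cross literals, put $E_\Pi=H\cup\Pi$. This is a labelled clause in $S_m$.

*Each $E_\Pi$ is a proper generalization of $C$.* Suppose that $\sigma$ lifts $C$ into $E_\Pi$. All literals other than $L$ are sent into $H$. A connected subclause that is sent into $H$ is sent into a single $H_s$.

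If $L\sigma\in H_s$, then the connected subclause $Z_s\cup\{L\}$ is sent into $H_s$, contradicting (S2). So $L\sigma$ is a cross literal, and $X_s\sigma$ is a terminal of $H_s$ for each $s$. It follows that $L$ has no repeated variable. Nor does $L$ lie on a cycle, since the image of the rest of that cycle would connect two different clauses $H_s$ inside $H$.

Now take $s$ with $w(X_s)>0$. By (S1), $L\notin Z_s$. Therefore $\sigma$ lifts $Z_s$ into $H_s$, again contradicting (S2). Lemma 5.1 gives $E_\Pi\succ C$.

*Each $F\in S_m$ with $F\succ C$ is subsumed by at most $2^{O(m)}$ of the $E_\Pi$.* Let $E_\Pi\tau\subseteq F$. Every terminal is sent to one of the $O(m)$ subterms of $F$. So there are $m^{O(m/\log m)}=2^{O(m)}$ possible restrictions of $\tau$ to the terminals.

Fix one. It is injective on the terminals of each $H_s$, so distinct cross literals have distinct images. At most $m$ cross literals are therefore sent into $F$, and $\Pi$ is one of the at most $2^m$ subsets of these.

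Every $E_\Pi$ subsumes an upward cover of $C$. Since $m'=m-O(m/\log m)$, we obtain
$$u_C(m)\ge2^{-O(m)}\binom Q{m'}\ge2^{-O(m)}(Q/m)^{m'}\ge2^{-O(m)}(Q/m)^m.$$
For the first assertion, $Q\ge m^w(\log m)^{-O(1)}$. For the second, $Q\ge2^{-r}(m/\log m)^r$. □

### 5.5. The Growth of Upward Cover Sets

**Theorem 5.1.** *Let $C$ be a fixed reduced clause with $maxsize(C)\le k$, and let $w=w(C)$. The number of nonequivalent upward covers of $C$ in $\langle S_m,\succeq\rangle$ is*
$$u_C(m)=\begin{cases}O(1)&\text{if }w=0,\\ 2^{\Theta(m)}&\text{if }w=1,\\ m^{(w-1+o(1))m}&\text{if }w>1.\end{cases}$$

PROOF. Combine Lemmas 5.3, 5.5, and 5.6. □

*Example.* Let $k\ge3$. The clause $q\leftarrow p(X,Y),p(Y,Z)$ has weight 0. The clause $q\leftarrow p(X,X)$, used for upward nonexistence in [8], has weight 1 and $2^{\Theta(m)}$ covers. With a ternary predicate $p'$, the clause $q\leftarrow p'(X,X,X)$ has $m^{(1/2+o(1))m}$ covers. The clause $q\leftarrow p(X,Y),p(Y,X)$ has $m^{(1+o(1))m}$ covers.

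**Corollary 5.1.** *A reduced clause $C$ has a finite and complete upward cover set in the θ-subsumption ordered set of all clauses if and only if $w(C)=0$.*

PROOF. Take $k\ge maxsize(C)$. Every generalization of $C$ then lies in some $S_m$. If $w(C)=0$, Lemma 5.3 gives a finite set of proper generalizations that is $m$-complete for all $m$. Its most specific members, one from each class, form the required cover set.

Conversely, a finite and complete cover set is an $m$-complete subset of $S_m$ for all large $m$. So $u_C(m)$ is bounded, and Theorem 5.1 gives $w(C)=0$. □

Finally, let $C_\uparrow$ consist of $R(X_1,\ldots,X_r)$ together with, for each $s$, a directed cycle of $r+s$ added arrows through $X_s$. All other variables on these cycles are new.

**Theorem 5.2.** *Let $r\ge2$ and let $m$ be sufficiently large. For every generality ordering $\ge$, every complete and proper upward refinement operator $\delta$ for $\langle S_m,\ge\rangle$ satisfies $|\delta(C_\uparrow)|\ge2^{-O(m)}N(m)$.*

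PROOF. We first show that $C_\uparrow$ is reduced. Let $C_\uparrow\theta\subseteq C_\uparrow$. The only arrow outside the cycles is $X_1\to X_2$, so every closed walk stays within one cycle. None of the lengths $r+1,\ldots,2r$ divides another. Hence $\theta$ maps the literals of each cycle onto themselves. The image of $R(X_1,\ldots,X_r)$ then gives an arrow from the first cycle to the second, so this literal is fixed. Thus $C_\uparrow\theta=C_\uparrow$.

We have $maxsize(C_\uparrow)\le k$, each $X_s$ has weight 1, and no two literals share two variables. Lemmas 5.6 and 3.4 give $u_{C_\uparrow}(m)\ge2^{-O(m)}N(m)$.

By Lemma 3.2, the generalizations of $C_\uparrow$, and the order among them, are the same for $\ge$ as for $\succeq$. Lemma 3.1 now proves the theorem. □

*Remark.* An ideal upward operator for all clauses would give one finite set $\delta(C_\uparrow)$ that is an $m$-complete subset of $S_m$ for every large $m$. The bound on $u_{C_\uparrow}(m)$ therefore implies [8, Theorem 3.1].

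*Remark.* Unlike the downward bound, the upward bound needs a limit on the size of refinements. Take the variable-disjoint union of all proper generalizations of $C_\uparrow$ in $S_m$, one from each class. Since $I(C_\uparrow)$ is connected, a lift into this union would lie in one part. So the union is a proper generalization, and this one very large clause forms an $m$-complete set.

## 6. CONCLUSIONS

Bounding the size of clauses restores ideal refinement operators, but their branching remains very large as soon as a literal can have two variables. In each direction, one fixed clause needs $N(m)^{1-o(1)}$ one-step refinements in a space of $N(m)$ classes. Large branching is thus a property of every ideal operator for these spaces, including the operator $\rho_r$ of [8]. For upward refinement under θ-subsumption, the weight of a reduced clause determines how its cover set grows.

The bounds are asymptotic, and we have not tried to make $C_\downarrow$ small. They leave a factor $2^{O(m)}$ undetermined, and they do not apply to operators that are complete only from the empty clause. A downward counterpart of Theorem 5.1, giving the growth rate for every fixed clause, remains open.

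## REFERENCES

1. Badea, L. and Stanciu, M., Refinement Operators Can Be (Weakly) Perfect, in: *Proc. ILP-99, Lecture Notes in Artificial Intelligence*, Vol. 1634, Springer-Verlag, 1999, pp. 21–32.
2. ten Cate, B. and Dalmau, V., Conjunctive Queries: Unique Characterizations and Exact Learnability, in: *Proc. ICDT 2021*; full version arXiv:2008.06824.
3. ten Cate, B., Dalmau, V., Funk, M., and Lutz, C., Extremal Fitting Problems for Conjunctive Queries, in: *Proc. PODS 2023*; arXiv:2206.05080.
4. Esposito, F., Fanizzi, N., Ferilli, S., and Semeraro, G., A Generalization Model Based on OI-Implication for Ideal Theory Refinement, *Fundamenta Informaticae* 47:15–33 (2001).
5. Feder, T. and Vardi, M. Y., The Computational Structure of Monotone Monadic SNP and Constraint Satisfaction: A Study through Datalog and Group Theory, *SIAM J. Comput.* 28:57–104 (1998).
6. Foniok, J. and Tardif, C., Digraph Functors Which Admit Both Left and Right Adjoints, *Discrete Math.* 338:527–535 (2015).
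7. Gottlob, G., Subsumption and Implication, *Inform. Process. Lett.* 24:109–111 (1987).
8. van der Laag, P. R. J. and Nienhuys-Cheng, S. H., Completeness and Properness of Refinement Operators in Inductive Logic Programming, *J. Logic Programming* 34:201–225 (1998).
9. Larose, B., Loten, C., and Tardif, C., A Characterisation of First-Order Constraint Satisfaction Problems, *Logical Methods in Computer Science* 3(4) (2007).
10. Lupanov, O. B., On Asymptotic Estimates of the Number of Graphs and Networks with $n$ Edges, *Problemy Kibernetiki* 4 (1960) (in Russian).
11. Nešetřil, J. and Tardif, C., Duality Theorems for Finite Structures (Characterising Gaps and Good Characterisations), *J. Combin. Theory Ser. B* 80:80–97 (2000).
12. Plotkin, G. D., A Note on Inductive Generalization, *Machine Intell.* 5:153–163 (1970).
13. Poljak, S. and Rödl, V., On the Arc-Chromatic Number of a Digraph, *J. Combin. Theory Ser. B* 31:190–198 (1981).
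14. Rényi, A., On Random Generating Elements of a Finite Boolean Algebra, *Acta Sci. Math. (Szeged)* 22:75–81 (1961).
15. Shapiro, E. Y., Inductive Inference of Theories from Facts, Technical Report 192, Department of Computer Science, Yale University, 1981.
16. Toft, B., On the Maximal Number of Edges of Critical $k$-Chromatic Graphs, *Studia Sci. Math. Hungar.* 5:461–470 (1970).
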